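# The degree of exact tests for discrete-time diagonal stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The networked small-gain theorem of Ofir and Margaliot requires a matrix to be discrete-time diagonally stable (DTDS). They gave an explicit test for this property for rank one perturbations of a Schur diagonal matrix. We study how far such tests can be extended. Consider $n\times n$ rank $r$ perturbations of a Schur diagonal matrix, and necessary and sufficient conditions for DTDS built from finitely many polynomial inequalities in the data. The least possible degree is at most $2n+1$ for $r=1$. We prove that it is $2^{\Theta(n)}$ for $2\le r=O(\sqrt n)$, superexponential when $r/\sqrt n\to\infty$, and $n^{\Theta(n)}$ for $r\ge n^{1/2+\varepsilon}$. When $n\geq3$ is a triangular number, we find the exact algebraic degree of the critical gain of one sub-system, on an open set of interconnection matrices. It equals $4$, $40$, $2856$ and $1741740$ for $n=3,6,10,15$. We also show that, at rank two, a continuous summary of $m$ sub-systems that suffices to decide DTDS of a larger network needs at least $3m$ numbers. At rank one, a single number suffices.

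**Index Terms.** Diagonal stability, small-gain theorem, low rank interconnections, algebraic degree, Young tableaux.

## I. Introduction

Small-gain theorems certify a network using only the gains of its sub-systems and the way they are connected. Consider $n$ single-input single-output sub-systems with $L_2$ gains $\gamma_i$, coupled through a real matrix $A$. Ofir and Margaliot [1] showed that the network, if well-posed, is finite-gain $L_2$ stable when $\operatorname{diag}(\gamma_1,\dots,\gamma_n)A$ is discrete-time diagonally stable (DTDS). This condition involves an unknown diagonal matrix. Eliminating that matrix gives explicit inequalities on the gains and the couplings.

Explicit necessary and sufficient conditions are available for: (1) $2\times2$ matrices [2]; (2) $3\times3$ matrices, in the equivalent continuous-time setting [3], [4]; (3) non-negative or symmetric matrices [5]; and (4) rank one perturbations of a stable diagonal matrix, in continuous time [6] and in discrete time [1, Thm. 2]. It is noted in [1] that no easily verifiable condition is known in general.

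Here, we prove that rank one is the last case with a test of polynomial degree. The required degree becomes exponential in $n$ at rank two. It remains exponential exactly as long as the rank is $O(\sqrt n)$, and it is $n^{\Theta(n)}$ for general matrices. The lower bounds are unconditional and allow any finite number of inequalities. The superexponential bound also excludes tests based on matrices of exponential size, such as compound matrices. We are not aware of earlier bounds of this kind for diagonal stability.

Kozyakin [7] showed that stability under arbitrary switching has no polynomial test at all. For DTDS a test exists, and the question is its degree. The closest earlier work concerns the algebraic degree of *generic* semidefinite programs [8], [9], and we follow its idea of counting complex points on a rank locus. Its formulas do not apply here, because the coefficient matrices in the DTDS inequality have rank at most two. Our count combines the Harris–Tu formula [10] with a block version of Klyachko's formula for torus orbits [11] (see [12] for the description by descents, and [13] for an equivariant approach). At rank two we use the familiar degree of a sum of square roots, as in [14], and a continuous model of communication in the spirit of [15].

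Section II collects the tools that we need. Section III states and proves the main results, and Section IV applies them to several types of tests. Section V lists what remains open. The Appendix proves a counting lemma.

We write $P\succ0$ [$P\succeq0$] if $P$ is positive-definite [semi-definite], and $|A|$ for the entrywise absolute value of $A$. The norm $\|\cdot\|$ is Euclidean or spectral. The transpose $A^\top$ is never conjugated. The corank of a square matrix is the dimension of its kernel. "Generic" means outside a proper algebraic subset.

## II. Preliminaries

### A. Discrete-time diagonal stability

A matrix $A\in\mathbb R^{n\times n}$ is DTDS if $D-A^\top DA\succ0$ for some positive diagonal $D=\operatorname{diag}(d_1,\dots,d_n)$. This property is invariant under permutation similarity and diagonal similarity. It is preserved when rows are multiplied by numbers in $[0,1]$.

**Remark 1.** Suppose that $\Psi\succeq0$ is non-zero and $(A\Psi A^\top)_{ii}\ge\Psi_{ii}$ for all $i$. Then $\operatorname{tr}((D-A^\top DA)\Psi)\le0$ for every positive diagonal $D$, so $A$ is not DTDS. This is the discrete-time form of the obstruction in [16].

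We absorb the gains into $A$ and consider
$$A=\Delta+UV^\top,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_n),\quad |\delta_i|<1,\quad U,V\in\mathbb R^{n\times r}.\tag{1}$$
The rows of $U$ and $V$ are denoted by $u_i^\top$ and $v_i^\top$.

**Lemma 1.** Let $S:=I_n-\Delta^2$ and $M:=I_r-V^\top S^{-1}\Delta U$. The matrix (1) is DTDS iff $M$ is non-singular and
$$R:=M^{-\top}(U^\top DS^{-1}U)M^{-1}(V^\top D^{-1}S^{-1}V)$$
is Schur for some positive diagonal $D$.

*Proof.* For $x\in\mathbb R^n$, let $z:=V^\top x$ and $\xi:=x-S^{-1}\Delta Uz$. Completing squares gives
$$x^\top(D-A^\top DA)x=\xi^\top DS\xi-z^\top U^\top DS^{-1}Uz .$$
The map $x\mapsto\xi$ has determinant $\det M$. If $\det M=0$, the form is therefore non-positive at some $x\neq0$. Otherwise $z=M^{-1}V^\top\xi$. The form is then positive-definite iff the eigenvalues of $R$, which are real and non-negative, are smaller than one. ∎

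**Remark 2.** For $r=1$, the Cauchy–Schwarz inequality gives $\inf_DR=M^{-2}\big(\sum_i|u_iv_i|/(1-\delta_i^2)\big)^2$. This cannot be smaller than one if $M<0$. Hence $A$ is DTDS iff
$$\sum_{i=1}^n\frac{|u_iv_i|+\delta_iu_iv_i}{1-\delta_i^2}<1.\tag{2}$$
This is a rearrangement of [1, Thm. 2].

### B. Polynomial tests

A *polynomial test* is a finite Boolean combination of inequalities $p>0$, where each $p$ is a real polynomial. Its degree is the largest total degree of these polynomials.

Let $N(n,r)$ be the least degree of a test in $(\Delta,U,V)$ that holds, for data as in (1), exactly when $A$ is DTDS. Padding with zeros shows that $N(n,r)$ is non-decreasing in both arguments. Splitting (2) according to the signs of $u_iv_i$ and clearing denominators gives $N(n,1)\le2n+1$.

**Remark 3.** The outcome of a test is constant near any point at which none of its non-zero polynomials vanishes. Thus, the product of these polynomials vanishes on the boundary of the set being tested. The same holds after restricting the test to an affine subspace.

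**Proposition 1** ([17, Thm. 14.16]). Consider a formula $\exists x\in\mathbb R^\ell:F(x,y)$, where $F$ is a polynomial test of degree at most $d$, with $d\ge2$. It is equivalent to a polynomial test in $y$ of degree $d^{O(\ell)}$. The implied constant is absolute.

We also use two standard facts over $\mathbb C$. The symmetric matrices of a given order and of corank $k$ form a smooth irreducible variety of codimension $k(k+1)/2$. If $K$ is symmetric and non-singular, then the *Gram map* $U\mapsto U^\top KU$ is a submersion on the matrices of full column rank.

### C. Staircase tableaux

Let $k\ge2$, $n=k(k+1)/2$ and $\lambda:=(k,k-1,\dots,1)$. A standard tableau of shape $\lambda$ is a filling of left-justified rows of these lengths by $1,\dots,n$, increasing along rows and columns. An entry $i$ is a *descent* if $i+1$ lies in a lower row.

Let $b_j$ be the number of such tableaux with $j$ descents, and let $f:=\sum_jb_j$. Let $s_\lambda$ be the Schur polynomial, and $s_\lambda(1^p)$ its value at $p$ ones.

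**Proposition 2** ([18, Secs. 7.19 and 7.21]). We have
$$\sum_{p\ge1}s_\lambda(1^p)x^p=\frac{\sum_jb_jx^{j+1}}{(1-x)^{n+1}},\tag{3}$$
$$s_\lambda(1^p)=\frac f{n!}\prod_{(i,j)\in\lambda}(p+j-i),\qquad f=\frac{n!}{\prod_{l=1}^k(2l-1)^{k+1-l}} .\tag{4}$$
In particular, $s_\lambda(1^k)=2^{n-k}$, and $b_j=0$ for $j<k-1$.

## III. The degree of an exact test

Our first result bounds $N(n,r)$ for every rank above one.

**Theorem 1.** There is an absolute constant $C$ such that, for all $2\le r\le n$,
$$\max\left\{2^{\lfloor n/2\rfloor},\ \Big(\frac r{17\sqrt n}\Big)^{n-\sqrt{2n}}\right\}\le N(n,r)\le\min\{C^{\,n+r^2},\ n^{Cn}\}.$$
The lower bounds hold even for tests that are only required to be correct when $\Delta=0$.

**Remark 4.** Let $2\le r=r(n)\le n$. Theorem 1 shows that $N(n,r)=2^{\Theta(n)}$ iff $r=O(\sqrt n)$. For fixed $\varepsilon>0$ and $r\ge n^{1/2+\varepsilon}$, it gives $N(n,r)=n^{\Theta(n)}$. Also, $N(n,n)\ge n^{(1/2-o(1))n}$.

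The second result concerns the gain that the small-gain theorem allows for the first sub-system, when the other gains are fixed. Define
$$\Gamma_\gamma:=\operatorname{diag}(\gamma,1,\dots,1),\qquad \gamma^*(A):=\sup\{\gamma>0 : \Gamma_\gamma A\text{ is DTDS}\}.$$

**Theorem 2.** Let $k\ge2$, $n=k(k+1)/2$, and
$$\alpha_k:=2^{k+1-n}\sum_j\binom{n-1}{j}b_j .$$

1. Every polynomial test for DTDS in the entries of $A\in\mathbb R^{n\times n}$ contains a polynomial of degree at least $\alpha_k$ in the first row of $A$.
2. On a non-empty open set of real matrices, $\gamma^*$ is an algebraic function of degree exactly $\alpha_k$. That is, $p(\gamma^*(A),A)=0$ on this set, for an irreducible polynomial $p$ of degree $\alpha_k$ in $\gamma$.

**Example 1.** Eqs. (3) and (4) give the following values.

| $k$ | $n$ | $b_{k-1},b_k,\dots,b_{n-k}$ | $\alpha_k$ |
|---|---|---|---|
| 2 | 3 | 2 | 4 |
| 3 | 6 | 8, 8 | 40 |
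| 4 | 10 | 64, 320, 320, 64 | 2856 |
| 5 | 15 | 1024, 16384, 71680, 114688, 71680, 16384, 1024 | 1741740 |

Thus, an exact polynomial test for general networks of 15 sub-systems has degree above $1.7$ million. Since $2^{k+1-n}f\le\alpha_k\le2^kf$, Eq. (4) gives $\log\alpha_k=\frac n2\log n+O(n)$.

We first treat rank two. We then construct a piece of the boundary of the DTDS matrices and count its intersections with a line.

### A. The case of rank two connections

Let $\Delta=0$ and $r=2$. Call the pair $(u_i,v_i)$ a *node*, so that a list of nodes defines the matrix with entries $u_i^\top v_j$.

Fix a $2\times2$ matrix $P\succ0$. Let $J_0$ be the rotation by $\pi/2$, and let $J:=P^{-1/2}J_0P^{1/2}$. The *partner* of $(u,v)$ is $(Ju,J^{-\top}v)$. The *weight* of $(u,v)$ is $\|P^{1/2}u\|\,\|P^{-1/2}v\|$.

**Lemma 2.** Take $m$ nodes with positive weights that sum to $\sigma$. The matrix defined by these nodes and their $m$ partners is DTDS iff $\sigma<1$.

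*Proof.* Replacing every $(u,v)$ by $(P^{1/2}u,P^{-1/2}v)$ leaves $A$ unchanged, so we may assume that $P=I_2$. Let $d_i:=\|v_i\|/\|u_i\|$ for all $2m$ nodes. Since $uu^\top+J_0uu^\top J_0^\top=\|u\|^2I_2$, we have
$$U^\top DU=V^\top D^{-1}V=\sigma I_2 .$$
Hence $\|D^{1/2}AD^{-1/2}\|\le\sigma$, which proves sufficiency.

The matrix $Y:=D^{-1}V$ satisfies $AY=\sigma U$, and its $i$th row has norm $\|u_i\|$. If $\sigma\ge1$, then Remark 1 applies with $\Psi=YY^\top$. ∎

In (2), any group of sub-systems enters only through one number, its partial sum. The next result shows that this feature is lost at rank two, even if radicals or other continuous functions are allowed.

**Theorem 3.** Let $n=2m+2$, and let $\kappa:(\mathbb R^2\times\mathbb R^2)^m\to\mathbb R^q$ be continuous. Suppose that, for $U,V\in\mathbb R^{n\times2}$, whether $UV^\top$ is DTDS is determined by the value of $\kappa$ on the first $m$ nodes together with the remaining $m+2$ nodes. Then $q\ge3m$.

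**Remark 5.** The rescaling $(u_i,v_i)\mapsto(cu_i,v_i/c)$ does not affect DTDS, so $m$ nodes have $3m$ essential parameters. By Theorem 3, a continuous summary cannot save any of them.

*Proof of Theorem 3.* Consider the lists with $u_i=(1,x_i)^\top$ and $v_i=t_i(y_i,-1)^\top$, $i=1,\dots,m$. Here the $x_i$ and $y_i$ range over $2m$ fixed, disjoint, bounded open intervals, and $t_i\in(0,\varepsilon)$. For $\zeta$ in the upper half-plane, take
$$P=\frac1{\operatorname{Im}\zeta}\begin{bmatrix}|\zeta|^2&-\operatorname{Re}\zeta\\-\operatorname{Re}\zeta&1\end{bmatrix}.$$
The total weight of such a list $L$ is $g_L(\zeta)/\operatorname{Im}\zeta$, where
$$g_L(\zeta):=\sum_{i=1}^mt_i|\zeta-x_i||\zeta-y_i| .$$
Fix a closed disc in the upper half-plane. Choose $\varepsilon$ so that all these total weights are smaller than one on the disc.

Suppose that $\kappa(L_1)=\kappa(L_2)$. Fix $\zeta$ in the disc, and denote the list of partners of $L$ by $L'$. Let $K$ consist of a node of arbitrary weight $w>0$ and its partner. We claim that the four lists
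$$(L_1,L_1',K),\quad(L_2,L_1',K),\quad(L_1,L_2',K),\quad(L_2,L_2',K)$$
are either all DTDS or all not DTDS.

The first two agree by the hypothesis on $\kappa$, and so do the last two. Now replace every node in the second list by its partner. This does not change the matrix. Since $J^2=-I_2$, the result is the third list, up to reordering and changes $(u,v)\mapsto(-u,-v)$. This proves the claim.

Apply Lemma 2 to the first and last lists. As $w$ is arbitrary, $g_{L_1}=g_{L_2}$ on the disc. By real analyticity and continuity, the equality extends to the closed upper half-plane. On the real axis, the derivative of $g_L$ jumps exactly at the points $x_i$ and $y_i$, by $2t_i|x_i-y_i|$. Hence $L_1=L_2$.

Thus, $\kappa$ gives a continuous injection of an open subset of $\mathbb R^{3m}$ into $\mathbb R^q$. Invariance of domain yields $q\ge3m$. ∎

### B. A hypersurface in the boundary

In this subsection $k\ge2$, $n=k(k+1)/2$, $k\le r\le n$, and $A=UV^\top$. Requiring $D-A^\top DA$ to have corank $k$ imposes $n$ conditions, while $D$ has $n-1$ parameters up to scale. One therefore expects a single condition on $A$.

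Let $Z$ be the set of *complex* triples $(U,V,D)$ such that:

- $U,V\in\mathbb C^{n\times r}$ and $U$ has rank $r$;
- $D$ is a non-singular diagonal matrix with $d_1=1$;
- $Q:=V^\top D^{-1}V$ is non-singular;
- $D-A^\top DA$ has corank $k$.

Since $I-BC$ and $I-CB$ have the same corank, the last condition is equivalent to
$$\operatorname{corank}(Q^{-1}-U^\top DU)=k.\tag{5}$$
Let $\pi(U,V,D):=(U,V)$, and let $H$ be the Zariski closure of $\pi(Z)$.

**Lemma 3.** The variety $Z$ is smooth and irreducible, $H$ is an irreducible hypersurface, and $\pi$ is injective on a dense Zariski open subset of $Z$. Every polynomial test in $(U,V)$ for DTDS of $UV^\top$ contains a non-zero polynomial that vanishes on $H$.

*Proof.* *Step 1: irreducibility.* By (5) and the facts in Section II-B, $Z$ is smooth of dimension $2nr+(n-1)-n=2nr-1$. It remains to show that $Z$ is connected.

The admissible pairs $(V,D)$ form a connected set. Locally on this set, choose holomorphic $D^{1/2}$ and $G$ with $G^\top G=Q^{-1}$. The substitution $U\mapsto D^{1/2}UG^{-1}$ shows that $Z$ is a fibre bundle with fibre
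$$\mathcal F:=\{U:\operatorname{rank}U=r,\ \operatorname{corank}(I_r-U^\top U)=k\}.$$
The Gram map is an open map from $\mathcal F$ to the irreducible variety $\mathcal G$ of symmetric $P$ with $\operatorname{corank}(I_r-P)=k$.

Consider the matrices $O_2\Sigma^2O_2^\top$, where $O_2\in SO(r,\mathbb C)$ and $\Sigma=\operatorname{diag}(I_k,\sigma_{k+1},\dots,\sigma_r)$ with $\sigma_i^2\ne0,1$. They form a constructible subset of $\mathcal G$ that contains all its real positive-definite points. This subset is therefore dense in $\mathcal G$, and its preimage is dense in $\mathcal F$. The preimage consists of the matrices
$$O_1\begin{bmatrix}\Sigma\\0\end{bmatrix}O_2^\top,\qquad O_1\in O(n,\mathbb C).$$
Since $k<n$, we can arrange $\det O_1=1$ by changing the sign of the last column of $O_1$, and also of $\sigma_n$ if $r=n$. The preimage is thus the image of a connected set. Hence $\mathcal F$ and $Z$ are connected.

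*Step 2: a real point.* At a point of $Z$, let the columns of $Y\in\mathbb C^{n\times k}$ be a basis of $\ker(D-A^\top DA)$. For a symmetric $k\times k$ matrix $X$, define
$$\Psi:=YXY^\top,\qquad \Phi(X):=\big(\Psi_{ii}-(A\Psi A^\top)_{ii}\big)_{i=1}^n .$$
The domain of $\Phi$ has dimension $n$, and $\sum_id_i\Phi(X)_i=0$. So $\operatorname{rank}\Phi\le n-1$.

Let $Z'\subseteq Z$ be the Zariski open set on which $\ker\Phi$ is spanned by a single matrix $X$, and the graph with edges $\{(i,j):\Psi_{ij}\ne0\}$ is connected. From now on, $X$ and $\Psi$ refer to this generator. We construct a real point of $Z'$.

Let $e_1,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+1}$. Write the $n$ vectors $(e_a-e_b)/\sqrt{k+1}$, $a<b$, in an orthonormal basis of the sum-zero hyperplane, and call them $w_1,\dots,w_n\in\mathbb R^k$. They have equal norms, and $\sum_iw_iw_i^\top=I_k$. The matrices $w_iw_i^\top$ are linearly independent, so they form a basis of the symmetric matrices.

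Let $V_0$ have rows $w_i^\top$ and $U_0$ have rows $w_{i+1}^\top$, with indices modulo $n$. Extend them to real $n\times r$ matrices $\tilde V,\tilde U$ with orthonormal columns, and take
$$U=\tilde U\operatorname{diag}(I_k,\tfrac12I_{r-k}),\qquad V=\tilde V,\qquad D=I_n.\tag{6}$$
Here $I_n-A^\top A\succeq0$ has corank $k$, and we may take $Y=V_0$. As $AV_0=U_0$,
$$\Phi(X)_i=w_i^\top Xw_i-w_{i+1}^\top Xw_{i+1}.$$
Thus $\ker\Phi$ is spanned by $X=I_k$. Moreover, $\Psi_{ij}=w_i^\top w_j\neq0$ whenever the corresponding pairs $\{a,b\}$ intersect. So (6) lies in $Z'$.

*Step 3: recovering $D$ from the normal to $H$.* The corank is constant on $Z$, so every tangent vector satisfies
$$Y^\top\big(\dot D-A^\top\dot DA-\dot A^\top DA-A^\top D\dot A\big)Y=0.\tag{7}$$
The map $\dot D\mapsto Y^\top(\dot D-A^\top\dot DA)Y$ is the transpose of $\Phi$. On $Z'$, its kernel is spanned by $D$. Since $\dot d_1=0$, the map $\pi$ is an immersion on $Z'$. Hence $H$ is an irreducible hypersurface.

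Multiplying (7) by $X$ and taking the trace gives
$$\omega(\dot A):=\operatorname{tr}(\Psi A^\top D\dot A)=0.\tag{8}$$
For an arbitrary matrix $\Theta$, the variation $\dot U=0$, $\dot V=\Theta^\top V$ gives $\dot A=A\Theta$. Since $\Psi A^\top DA=\Psi D$, we have $\omega(A\Theta)=\operatorname{tr}(\Psi D\Theta)$. In particular, $\omega$ is a non-zero functional of $(\dot U,\dot V)$.

Let $Z''$ be the dense open set of points of $Z'$ that map to smooth points of $H$. At such a point, $\ker\omega$ is the tangent space of $H$. So $(U,V)$ determines $\Psi D$ up to a scalar. It therefore determines
$$d_j/d_i=(\Psi D)_{ij}/(\Psi D)_{ji}\quad\text{whenever }\Psi_{ij}\ne0 .$$
The graph of $\Psi$ is connected and $d_1=1$, so $D$ is determined. Thus $\pi$ is injective on $Z''$.

*Step 4: the real boundary.* At all real points of $Z$ near (6), we have $D\succ0$. We also have $D-A^\top DA\succeq0$, because the rank is constant, and we may take $Y$ real and $X\succ0$. By Remark 1, $A$ is not DTDS. On the other hand, $cA$ is DTDS for $0\le c<1$, since $D-c^2A^\top DA\succeq(1-c^2)D$.

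These real points therefore project to the boundary of the DTDS set. They are Zariski dense in $Z$, because (6) is a smooth real point of an irreducible variety defined over $\mathbb R$. By Remark 3, the product of the non-zero polynomials of any test vanishes on $H$. By irreducibility, so does one factor. ∎

Let $h$ be the irreducible polynomial that defines $H$. For generic $(U,V)$, let $\nu(k,r)$ be the number of distinct non-zero roots of $\gamma\mapsto h(\Gamma_\gamma U,V)$. By Lemma 3, every test contains a polynomial of degree at least $\nu(k,r)$ in the first row of $U$.

For generic $(U,V)$, we also have
$$\nu(k,r)=\#\{(\gamma,D):\gamma\ne0,\ (\Gamma_\gamma U,V,D)\in Z\}.\tag{9}$$
Indeed, the sets $H\setminus\pi(Z'')$ and $\pi(Z\setminus Z'')$ have codimension at least two in $\mathbb C^{2nr}$. A generic orbit $\{(\Gamma_\gamma U,V):\gamma\ne0\}$ misses both. Each of its points on $H$ then has exactly one preimage in $Z$.

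We evaluate (9) with the next lemma, which is proved in the Appendix.

**Lemma 4.** Let $E=E_0\oplus\dots\oplus E_n$ be a complex vector space, with $\dim E_i=\ell_i\ge1$. Let $\beta$ be a non-degenerate symmetric bilinear form for which the $E_i$ are mutually orthogonal. Let $T:=(\mathbb C^*)^{n+1}/\mathbb C^*$ act on subspaces of $E$ by multiplying $E_i$ by $\tau_i$.

For a generic subspace $W$ of dimension $w$, with $0<w<\dim E$, the number of $\tau\in T$ for which $\beta|_{\tau W}$ has corank at least $k$ is the coefficient of $x^w$ in
$$2^k\Big(\sum_jb_jx^{j+1}\Big)\prod_{i=0}^n(1+x+\dots+x^{\ell_i-1}).\tag{10}$$
At each such $\tau$ the corank equals $k$, and the Gram matrix, as a function of $\tau$, is transversal to the matrices of corank $k$.

### C. Proofs of the main results

*Proof of Theorem 2.* Let $r=n$. Apply Lemma 4 to $E=\mathbb C^{2n}$, with coordinates $(y,z)$ and the form $\sum_i(y_i^2-z_i^2)$. Let $E_0$ be the $z_1$-axis, $E_1$ the $y_1$-axis, and $E_i$ the $(y_i,z_i)$-plane for $i\ge2$. Let $W$ be the graph $z=Ay$ of a generic matrix.

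For $\tau=(\gamma,1,\tau_2,\dots,\tau_n)$, the Gram matrix is
$$D-(\Gamma_\gamma A)^\top D(\Gamma_\gamma A),\qquad D=\operatorname{diag}(1,\tau_2^2,\dots,\tau_n^2).$$
The coefficient of $x^n$ in (10) is $2^k\sum_j\binom{n-1}jb_j$. Each pair $(\gamma,D)$ comes from $2^{n-1}$ values of $\tau$. Thus (9) gives $\nu(k,n)=\alpha_k$. Substituting $A=UV^\top$ in a test proves 1).

For $r=n$, we may use $(A,V)$ in place of $(U,V)$, and membership in $Z$ does not depend on the non-singular matrix $V$. So $H$ corresponds to an irreducible hypersurface $h_0(A)=0$. The map $(\gamma,A)\mapsto(\gamma,\Gamma_\gamma A)$ is an automorphism of $\mathbb C^*\times\mathbb C^{n\times n}$. Hence $h_0(\Gamma_\gamma A)$ is a power of $\gamma$ times an irreducible polynomial $p(\gamma,A)$. For generic $A$ the roots of $p$ are simple and non-zero, so $p$ has degree $\alpha_k$ in $\gamma$.

It remains to identify $\gamma^*$ with a root of $p$. The real points of $Z$ near (6) project to a real hypersurface $\mathcal M$ of matrices. Let $B\in\mathcal M$, with associated $D$, $Y$, $X\succ0$ and $\Psi$. Let $G:=B^\top e_1e_1^\top B$, where now $e_1\in\mathbb R^n$. Since $d_1=1$, the functional in (8) satisfies
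$$\omega(e_1e_1^\top B)=\operatorname{tr}(XY^\top GY)=\Psi_{11}>0.\tag{11}$$
So the line $\gamma\mapsto\Gamma_\gamma B$ is transversal to $\mathcal M$, and the matrices $\Gamma_c^{-1}B$, with $c$ near one, fill an open set. It suffices to prove that $\gamma^*(B)=1$.

Since $B$ is not DTDS, $\gamma^*(B)\le1$. As $D'$ ranges over the real diagonal matrices, $Y^\top(D'-B^\top D'B)Y$ ranges over the orthogonal complement of $X$. By (11), we can choose $D'$ so that $Y^\top(D'-B^\top D'B+G)Y$ is a positive multiple of $I_k$. For $\gamma^2=1-\varepsilon$ and $D_\varepsilon:=D+\varepsilon D'$,
$$D_\varepsilon-(\Gamma_\gamma B)^\top D_\varepsilon(\Gamma_\gamma B)=(D-B^\top DB)+\varepsilon(D'-B^\top D'B+G)+O(\varepsilon^2).$$
The first term is positive semi-definite, and the second is positive-definite on its kernel. The sum is thus positive-definite for all small $\varepsilon>0$. Hence $\gamma^*(B)=1$, which proves 2). ∎

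*Proof of Theorem 1.* *Upper bounds.* The leading principal minors of $D-A^\top DA$ have degree at most $5n$. Eliminating $d_1,\dots,d_n$ by Prop. 1 gives $N(n,r)\le n^{Cn}$.

For the other bound, use Lemma 1. The matrix $R$ is Schur iff $L^\top L-R^\top L^\top LR=I_r$ for some $L\in\mathbb R^{r\times r}$. Take as quantified variables the entries of $L$ and $M^{-1}$, and the diagonal entries of $D$, $D^{-1}$ and $S^{-1}$. There are $2r^2+3n$ of them, and all the constraints have degree bounded by an absolute constant. Prop. 1 gives $N(n,r)\le C^{n+r^2}$.

*The exponential lower bound.* Let $m=\lfloor n/2\rfloor$. Apply Lemma 2 with $P=I_2$, $u_i=(1,x_i)^\top$ and $v_i=(t,0)^\top$, where $t>0$. The data are affine in $(x,t)$, and the matrix is DTDS iff
$$t\sum_{i=1}^m\sqrt{1+x_i^2}<1 .$$
By Remark 3 and analyticity, a non-zero polynomial $p(x,t)$ of the restricted test vanishes on the graph $t=1/\sum_i\sqrt{1+x_i^2}$. Continuing $x_i$ around $\sqrt{-1}$ changes the sign of the $i$th square root only. So for generic $x$, the polynomial $p(x,\cdot)$ has the $2^m$ distinct roots $1/\sum_i\pm\sqrt{1+x_i^2}$. Therefore $N(n,r)\ge N(2m,2)\ge2^m$.

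*The superexponential lower bound.* Assume first that $n=k(k+1)/2$ and $2\le k\le r\le(n+1)/2$. Let $V^\top=[\,I_r\ \ 0\,]$. Let rows $2,\dots,r$ of $U$ be zero, and let its other $n-r+1\ge r$ rows be generic. Then $U$ has rank $r$ and $Q$ is non-singular. With $\Gamma_\gamma U$ in place of $U$, the matrix in (5) is
$$\operatorname{diag}(1,d_2,\dots,d_r)-\gamma^2u_1u_1^\top-\sum_{i>r}d_iu_iu_i^\top .$$
This is the Gram matrix in Lemma 4 with all $\ell_i=1$, $w=r$, $\tau=(\gamma,1,\tau_2,\dots,\tau_n)$ and $d_i=\tau_i^2$. The subspace $W$ is the graph of the matrix formed by the non-zero rows of $U$.

We obtain $2^{k+1-n}b_{r-1}$ solutions $(\gamma,D)$. They are transversal, so they persist under all small perturbations of $(U,V)$. By (9), $\nu(k,r)\ge2^{k+1-n}b_{r-1}$. Monotonicity in $r$, together with $b_j=0$ for $j<k-1$, gives
$$N(n,r)\ge2^{k+1-n}\max_{j<r}b_j .\tag{12}$$

To estimate the maximum, note that (3) implies
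$$s_\lambda(1^r)=\sum_{j<r}b_j\binom{n+r-1-j}{n}\le\binom{n+r}{n+1}\max_{j<r}b_j\le2^{n+r}\max_{j<r}b_j .$$
In (4), pair the cell $(i,j)$ with the cell $(j,i)$. Since $(r^2-c^2)/(k^2-c^2)\ge r^2/k^2$ for $|c|<k$,
$$s_\lambda(1^r)\ge(r/k)^ns_\lambda(1^k)=2^{n-k}(r/k)^n .$$
Substituting in (12) and using $r-1\le n/2$ yields
$$N(n,r)\ge2^{1-n-r}(r/k)^n\ge\big(r/(3k)\big)^n.\tag{13}$$

Now let $n$ and $r$ be arbitrary. We may assume that $r>17\sqrt n$, as otherwise the claimed bound is at most one. Let $n'=k(k+1)/2$ be the largest triangular number not exceeding $n$. Then $k\le\sqrt{2n}$ and $n'\ge n-k\ge n/2$.

Let $r':=\min\{r,\lfloor(n'+1)/2\rfloor\}$. Then $r'\ge r/4$, so $r'/(3k)\ge r/(17\sqrt n)>1$. Applying (13) to $(n',r')$ gives
$$N(n,r)\ge N(n',r')\ge\Big(\frac r{17\sqrt n}\Big)^{n-\sqrt{2n}}.$$
Both lower bounds used only matrices with $\Delta=0$. ∎

## IV. Applications

Many familiar stability criteria can be rewritten as polynomial tests. Theorem 1 therefore restricts their size.

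**Corollary 1.**

1. Suppose that DTDS of the matrices (1) with $r=2$ is characterized by a written-out formula that uses real constants, $+$, $-$, $\times$, division by non-vanishing expressions, absolute values, comparisons and Boolean operations. Then the formula contains at least $2^{\lfloor n/2\rfloor}$ occurrences of variables.
2. Suppose that DTDS of all $n\times n$ matrices is characterized by a finite Boolean combination of statements "$F(A)$ is Schur" or "$F(A)\succ0$". Suppose that each $F(A)$ has order at most $p$, and that its entries are polynomials of degree at most $e$ in the entries of $A$ and $|A|$. Then $p^2e\ge n^{(1/2-o(1))n}$.
3. Every polynomial test for continuous-time diagonal stability of $n\times n$ matrices has degree at least $n^{(1/2-o(1))n}$.

*Proof.* For 1), split into cases according to the signs of the arguments of all absolute values. In each case, an expression with $\ell$ occurrences of variables is a ratio of polynomials of degree at most $\ell$. So a formula with $\ell$ occurrences gives a test of degree at most $\ell$.

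For 2), split according to the signs of the entries of $A$. The Sylvester and Schur–Cohn criteria then give a test of degree at most $2p^2e$ in $A$. Substituting (1) gives $N(n,n)\le4p^2e$.

For 3), recall that $A$ is DTDS iff $\det(I_n-A)>0$ and $(A+I_n)(A-I_n)^{-1}$ is continuous-time diagonally stable (see [1, Appendix]). After clearing denominators, a continuous-time test of degree $d$ gives a DTDS test of degree at most $nd$ in $A$. So $N(n,n)\le2nd$. ∎

Statement 1) contrasts with (2), which has $O(n)$ symbols. Statement 2) rules out, for large $n$, every criterion that checks Schur stability of sign changes of $A$, their principal submatrices, their compound matrices, or Kronecker products of a bounded number of these. Statement 3) applies to the diagonal stability condition for networks of passive systems in [19].

## V. Discussion

The rank one test of [1] has linear degree and uses one number per group of sub-systems. Both properties fail at rank two. A second transition occurs at rank of order $\sqrt n$, beyond which no test of exponential degree exists. The lower bound there comes from boundary points at which the optimally scaled matrix has a largest singular value of multiplicity about $\sqrt{2n}$.

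These results concern exact, explicit conditions. They are not running time bounds, and they do not obstruct solving the linear matrix inequality numerically or using short sufficient conditions.

Two quantitative questions remain. First, our bounds on $\log N(n,r)$ are not of the same order when $r/\sqrt n\to\infty$ and $r=n^{1/2+o(1)}$. The lower bounds suggest that $\log N(n,r)=\Theta(n\log(2+r^2/n))$ for all $r\ge2$. Second, we do not know whether the constant $1/2$ in $N(n,n)\ge n^{(1/2-o(1))n}$ is optimal.

## Appendix: Proof of Lemma 4

Let $\mathrm{Gr}$ be the Grassmannian of $w$-dimensional subspaces of $E$, and let $\mathcal S$ be its tautological bundle. Let $\Omega\subset\mathrm{Gr}$ be the locus on which the restriction of $\beta$ has corank at least $k$.

The Gram map is a submersion. So $\Omega$ is empty or has codimension $n$, it is smooth and reduced where the corank is $k$, and the locus of larger corank has codimension greater than $n$. Under this codimension condition, the Harris–Tu formula [10] states that
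$$[\Omega]=2^ks_\lambda(\mathcal S^*),$$
where the Schur polynomial is evaluated at the Chern roots of $\mathcal S^*$.

The map $(\tau,W)\mapsto\tau W$ is a submersion. By parametric transversality, for generic $W$ the map $\tau\mapsto\tau W$ avoids corank greater than $k$ and is transversal to $\Omega$. This proves the last assertion of the lemma. We now count the intersections.

*Compactification.* Let $\mathcal X$ be the permutohedral variety, a smooth projective toric compactification of $T$. It is covered by charts $\mathbb C^n$, one for each ordering $\sigma$ of $\{0,\dots,n\}$, with coordinates $\tau_{\sigma(l)}/\tau_{\sigma(l-1)}$, $l=1,\dots,n$. The $T$-fixed points are the origins of these charts.

Given $\sigma$, list bases of the $E_i$ in this order. A generic $W$ is the graph of a generic matrix over the first $w$ coordinates. Passing to $\tau W$ multiplies each entry of this matrix by some $\tau_j/\tau_i$, where $j$ does not precede $i$. This factor is a monomial in the chart coordinates. Hence $\tau\mapsto\tau W$ extends to an equivariant morphism $\varphi:\mathcal X\to\mathrm{Gr}$.

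*No intersections at infinity.* At a point of $\mathcal X\setminus T$, the vanishing chart coordinates cut $\sigma$ into at least two consecutive groups. All matrix entries that link different groups vanish there. Let $I$ be the group whose blocks contain the $w$th coordinate, and let $E_I:=\bigoplus_{i\in I}E_i$.

The value of $\varphi$ is the orthogonal sum of all the blocks in earlier groups and a torus translate of a subspace $W'\subseteq E_I$. The subspace $W'$ is the graph of a submatrix, so it is generic. The full blocks are non-degenerate and do not contribute to the corank.

In the Grassmannian of $E_I$, the locus of corank at least $k$ is empty or has codimension $n$. The torus orbits there have dimension at most $|I|-1<n$. So the orbit of a generic $W'$ misses this locus. There are finitely many charts and groupings, and therefore $\varphi^{-1}(\Omega)\subset T$ for generic $W$. The required number is thus
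$$2^k\int_{\mathcal X}s_\lambda(\varphi^*\mathcal S^*).$$

*Evaluation.* The localization formula [20] expresses this integral as a sum over the fixed points. Each term is the value of the integrand at the weights of the bundle, divided by the product of the tangent weights. With indeterminates $t_0,\dots,t_n$, this gives
$$\int_{\mathcal X}s_\lambda(\varphi^*\mathcal S^*)=\sum_\sigma\frac{s_\lambda(\theta_\sigma)}{\prod_{l=1}^n(t_{\sigma(l-1)}-t_{\sigma(l)})}.\tag{14}$$
Here $\theta_\sigma$ consists of the first $w$ entries of the list in which each $t_i$ is repeated $\ell_i$ times, in the order $\sigma$.

Write $\ell(I):=\sum_{i\in I}\ell_i$. For $\ell(I)<w$, let $g_I(x)$ be the value of $s_\lambda$ on $\ell_i$ copies of $t_i$ for each $i\in I$, and $w-\ell(I)$ copies of $x$.

Group the terms in (14) by the index $j$ that supplies the $w$th entry and the set $I$ of indices that precede it. Then $j\notin I$, $\ell(I)<w\le\ell(I)+\ell_j$, and the numerator is $g_I(t_j)$. We use the standard partial fraction identity
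$$\sum_{(i_1,\dots,i_p)}\frac1{(t_{i_1}-t_{i_2})\cdots(t_{i_p}-t_j)}=\prod_{i\in I}\frac1{t_i-t_j},$$
where the sum is over the orderings of $I$. Applying it on both sides of $j$ turns (14) into
$$\sum_{(I,j)}(-1)^{|I|}\frac{g_I(t_j)}{\prod_{i\ne j}(t_j-t_i)} .\tag{15}$$

We may extend (15) to all pairs with $\ell(I)<w$ and $j\in\{0,\dots,n\}$. The added terms come in pairs $(I,j)$ and $(I\cup\{j\},j)$, with $j\notin I$ and $\ell(I)+\ell_j<w$. They cancel, because $g_I(t_j)=g_{I\cup\{j\}}(t_j)$.

The polynomial $g_I$ has degree at most $n$. By Lagrange interpolation, summing over $j$ extracts its coefficient of $x^n$, which is $s_\lambda(1^{w-\ell(I)})$. So the integral equals
$$\sum_{I:\ \ell(I)<w}(-1)^{|I|}s_\lambda(1^{w-\ell(I)}).$$
This is the coefficient of $x^w$ in $\prod_i(1-x^{\ell_i})\sum_{p\ge1}s_\lambda(1^p)x^p$. When all $\ell_i=1$, it is Klyachko's formula [11]. Substituting (3) and multiplying by $2^k$ gives (10). ∎
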